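\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}
\title{Limits of Pinsker's formula for filtered optical fiber channels with zero average dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well input--output correlators can estimate the information carried by the per-sample zero-dispersion fiber channel when the receiver discards a fraction $\beta$ of the discrete Fourier modes. For white Gaussian input with signal to noise ratio $s\ge1$, we optimize Pinsker's lower bound over any number of arbitrary nonlinear correlators. The optimum is $\frac12\ln\min(s,1/\beta)+O(1)$ per sample, uniformly in the block length, while the mutual information is at least $(\frac12-\beta)\ln s-5$. For other inputs, at fixed $\beta>0$, the bound can grow like $\ln s$ only if the input entropy per sample falls short of the Gaussian value by an amount of order $\ln s$. This holds when the input observables are jointly Gaussian or their number per sample is bounded. The same results hold for the linear channel with multiplicative noise.
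\end{abstract}

\maketitle

\textit{Introduction} Shannon's theory \cite{Shannon} measures the performance of a channel by the mutual information between its input and output. In a nonlinear fiber this quantity is rarely computable, and it is usually replaced by a lower bound built from second moments. The standard bound is Pinsker's formula \cite{Pinsker}, which Mitra and Stark \cite{Mitra} and Tang \cite{Tang} used to obtain estimates that decline at high power. Turitsyn, Derevyanko, Yurkevich and Turitsyn \cite{TDYT} showed that this decline can be an artifact. For a sample of the field in a fiber with zero average dispersion, the formula applied to the complex field tends to zero, although the capacity is at least $\frac12\ln s+O(1)$ at signal to noise ratio (SNR) $s$. That lower bound has the correct leading term \cite{YK,KDA}. The authors of \cite{TDYT} also observed that correlators of the amplitudes restore logarithmic growth. They posed as an open problem whether Pinsker's formula can follow the true capacity at large power. They noted that a general rule for selecting the correlators is missing, and proposed to search all correlators for the essential ones.

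Such searches have since been studied in a general setting. The best function of the output is a conditional mean \cite{Zhang}, and the input may first be transformed to a Gaussian variable \cite{BV}. Painsky and Tishby \cite{PT} optimized over transformations of both sides. They bounded the optimum through the nonlinear canonical correlations and showed that it can miss part of the information. Bounds of that type grow with the number of correlators, and the sum of all squared canonical correlations is at least the mutual information. They therefore cannot exclude that sufficiently many correlators reproduce the true growth with power.

In this Letter we give an example where this is excluded. It consists of the channel of \cite{TDYT} followed by a filter, and for Gaussian input we find the outcome of the complete search up to an additive constant.

The input is a block $x\in\mathbb C^n$ with $\E|x|^2\le nS$. Each sample propagates over a distance $z$, with its own independent noise, through either the nonlinear channel (NLCH) or the linear channel with multiplicative noise (LMNCH) of \cite{TDYT}:
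\begin{equation}
\frac{du}{dz}=i|u|^2u+\eta
\qquad\mbox{or}\qquad
\frac{du}{dz}=ivu+\eta .
\label{model}
\end{equation}
Here $\eta$ is circular white Gaussian noise of accumulated power $N$, and $v$ is an independent real white Gaussian noise of intensity $D'>0$, in the Stratonovich sense. We take $s=S/N\ge1$ and write $u\in\mathbb C^n$ for the block at the end of the fiber. The receiver observes
\begin{equation}
y=\Pi u,\qquad \Pi=1-Q,
\end{equation}
where $Q$ is the orthogonal projector onto any $b$ of the $n$ discrete Fourier modes, $0\le b<n$. Its diagonal entries all equal $\beta=b/n$. The information per sample is $\mathcal I=I(x;y)/n$, in nats.

Let $F\in\mathbb R^d$ be a function of $x$, possibly randomized, and let $V$ be a vector function of $y$. We call their components observables, and assume finite second moments and a finite differential entropy $h(F)$. Pinsker's formula is
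\begin{equation}
\mathcal C_G(F,V)=\frac1{2n}\ln\frac{\det C_{FF}\,\det C_{VV}}{\det C},
\label{pinsker}
\end{equation}
where $C$ is the joint covariance matrix. Define the error matrix $\Sigma(F|Z)=\E\,\mathrm{Cov}(F|Z)$ for any observation $Z$. The maximum of (\ref{pinsker}) over $V$ is $(2n)^{-1}\ln[\det C_{FF}/\det\Sigma(F|y)]$. Since Gaussian laws maximize entropy,
\begin{equation}
h(F)-\tfrac12\ln\det[2\pi e\,\Sigma(F|Z)]\le I(F;Z).
\label{basic}
\end{equation}
The lower bound on $\mathcal I$ supplied by the correlators of $F$ is therefore
\begin{equation}
\mathcal P(F)=\frac1n\Big\{h(F)-\tfrac12\ln\det[2\pi e\,\Sigma(F|y)]\Big\}.
\label{P}
\end{equation}
For Gaussian $F$ this equals $\max_V\mathcal C_G$. For other $F$ it includes the usual entropy correction that keeps it a lower bound. Finally, let
\begin{equation}
\delta=\ln[\pi e(S+N)]-h(u)/n
\end{equation}
be the entropy deficit of the field, which we assume finite. We will see that $\delta=0$ for white Gaussian input, and that $\delta$ stays bounded when any fixed input law of finite entropy is scaled up in power.

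Throughout, $K$ denotes constants that depend only on $Nz$ (NLCH) or $D'z$ (LMNCH). They do not depend on $n$, $Q$, $s$, $d$ or the input law. We prove three statements for both channels.

(i) For white circular Gaussian input of power $S$,
\begin{equation}
\Big|\sup_{d,F}\mathcal P(F)-\tfrac12\ln\min(s,1/\beta)\Big|\le K .
\label{main}
\end{equation}

(ii) For any input and $\beta>0$, put
\[
A=\tfrac12\ln\frac1\beta+\frac{6\delta}\beta+K,\qquad A_0=\tfrac12\ln(1+s)+K .
\]
Then
\begin{align}
\mathcal P(F)&\le A+\frac{d\ln2}{2n}&&\mbox{for every }F,\label{gen1}\\
\mathcal P(F)&\le A+\sqrt{AA_0}&&\mbox{for Gaussian }F .\label{gen2}
\end{align}

(iii) For any input,
\begin{equation}
\mathcal I\ge(\tfrac12-\beta)\ln s-\delta-5 .
\label{shannon}
\end{equation}

\medskip
\textit{Factorization of the conditional probability} We first show that the nonlinear channel contains an exact factor of signal-independent multiplicative noise. For one sample of the NLCH, the substitution of \cite{Mecozzi,TDYT} gives, in law,
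\[
u=(x+\xi)\exp\Big(i\int_0^z|x+B_t|^2dt\Big),\qquad \xi=B_z,
\]
where $B$ is a circular Brownian motion with $\E|B_z|^2=N$. Expand its bridge in a sine series:
\[
B_t=\frac tz\,\xi+\sqrt{2N}\sum_{l\ge1}\frac{\zeta_l}{\pi l}\sin\frac{\pi lt}z .
\]
The $\zeta_l$ are independent standard complex Gaussian variables, independent of $(x,\xi)$. By Parseval's identity the nonlinear phase is
\[
Nz\sum_{l\ge1}\frac{|\zeta_l+a_l|^2}{\pi^2l^2},
\]
where each $a_l$ is a real linear combination of $x$ and $\xi$. For fixed $a$ and $t\ge0$,
\[
\E\,e^{-t|\zeta+a|^2}=\frac1{1+t}\exp\Big(-\frac{|a|^2t}{1+t}\Big).
\]
Thus $|\zeta+a|^2$ is distributed as a unit exponential variable plus an independent compound Poisson variable, and only the latter depends on $a$.

Extract the exponential parts of the terms $l=1,2$ and call the resulting phases $\theta$ and $\vartheta$. Call the rest of the phase $\chi$. For the whole block we obtain
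\begin{equation}
u=e^{i\theta}w,\qquad w=e^{i\vartheta}e^{i\chi}(x+\xi),
\label{factor}
\end{equation}
where products are taken componentwise. The phases $\theta_j,\vartheta_j$ are independent of each other and of $(F,x,\xi,\chi)$. The conditional law of $\chi_j$ depends only on $(x_j,\xi_j)$ and is unchanged by a common rotation of this pair. The LMNCH has the same form, with $\chi=0$ and with $\theta_j,\vartheta_j$ Gaussian of variance $D'z/2$. In both cases the densities of $\theta_j$ and $\vartheta_j$ on the circle have bounded variation and lie between $\kappa/2\pi$ and $1/(2\pi\kappa)$. The number $\kappa\in(0,1)$ depends only on $Nz$ or $D'z$.

Rotation invariance has two consequences. For white Gaussian input, $w$ and $u$ are white Gaussian of power $S+N$, so $\delta=0$. Also, the channel maps Lebesgue measure to itself, so $h(u)\ge h(x)$ by Jensen's inequality, and
\begin{equation}
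\delta\le\ln2+\ln(\pi eS)-h(x)/n .
\label{deficit}
\end{equation}

We will also use the following form of the known upper bound, valid for every input and every $s>0$:
\begin{equation}
I(x;u)\le I(x;w)\le n\big[\tfrac12\ln(1+s)+K\big].
\label{upper}
\end{equation}
To prove it, take $N=1$. Given $x$, the moduli $r_j=|w_j|$ are independent with the Rice density $2re^{-(r-r_0)^2}e^{-t}\mathrm I_0(t)$, where $r_0=|x_j|$ and $t=2rr_0$. This density is at most $2$: use $e^{-t}\mathrm I_0(t)\le\sqrt{\pi/(8t)}$ for $r\le2r_0$, and $e^{-t}\mathrm I_0(t)\le1$ otherwise. Hence the moduli carry at most $\frac12\ln[2\pi e(1+s)]+\ln2$ per sample. The phases add at most $\ln2\pi-h(\vartheta_j)\le\ln(1/\kappa)$ per sample.

\medskip
\textit{Pinsker's formula for Gaussian input} Let the input be white Gaussian. For the lower bound in (\ref{main}), take $F_j=|x_j|$ and estimate it by $|y_j|$. The error is at most $|(Qu)_j|+|\xi_j|$, so its mean square is at most $2\beta(S+N)+2N$. The Rayleigh entropy $h(F_j)$ exceeds $\frac12\ln S$. Hadamard's inequality then gives
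\[
\mathcal P(F)\ge-\tfrac12\ln[4\pi e(2\beta+1/s)].
\]
In view of (\ref{upper}), it remains to prove $\mathcal P(F)\le\frac12\ln(1/\beta)+K$ for all $F$ when $\beta>0$. We do this by constructing a channel of bounded information in which \emph{every} observable has a mean square error no larger than in the fiber.

Use units in which $S+N=1$, so that $w$ has the standard complex Gaussian law $\gamma$. Let $g$ be an independent vector with the same law. Reveal $\theta$ to the receiver, which can only decrease $\Sigma$. The receiver then knows $\Pi_\theta w$, where $\Pi_\theta=e^{-i\theta}\Pi e^{i\theta}$. Its best estimate of a real function $m(w)$ is
\[
(T_\theta m)(w)=\E_g\,m\big(\Pi_\theta w+(1-\Pi_\theta)g\big).
\]
Each $T_\theta$ is an orthogonal projector in $L^2(\gamma)$. The mean square of the estimate is therefore $\langle m,Mm\rangle$, where $M=\E_\theta T_\theta$ is self-adjoint and nonnegative.

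Let $H_k$ be the span of the Hermite polynomials of total degree $k$ on $\mathbb R^{2n}$. These spaces decompose $L^2(\gamma)$, and each $T_\theta$ preserves them \cite{Janson}. (Invariant spaces of polynomials play a similar role in the spectral theory of Kac's model \cite{CCL}.) Let $\lambda_k$ be the largest eigenvalue of $M$ on $H_k$. The leading homogeneous part $p\ne0$ of a corresponding eigenfunction satisfies
\[
\lambda_k\,p(w)=\E_\theta\,p(\Pi_\theta w).
\]
Evaluate this at a unit vector $\omega$ where $|p|$ is largest on the unit sphere. By homogeneity,
\begin{align}
\lambda_k&\le\E_\theta|\Pi e^{i\theta}\omega|^k
\le\E_\theta\exp\big(-\tfrac k2|Qe^{i\theta}\omega|^2\big)\nonumber\\
&=\E_g\E_\theta\exp\big(i\sqrt{2k}\,\mathrm{Re}\langle Qg,e^{i\theta}\omega\rangle\big).
\label{eig}
\end{align}

The last average over $\theta$ is a product of factors $\Phi(t_j,\alpha_j)$, where
\[
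\Phi(t,\alpha)=\E\,e^{it\cos(\theta_1-\alpha)},\qquad t_j=\sqrt{2k}\,|\omega_j|\,|(Qg)_j| .
\]
There is $c>0$, depending only on the law of $\theta_1$, such that
\begin{equation}
|\Phi(t,\alpha)|\le(1+ct^2)^{-1/4}\qquad\mbox{for all }t\ge0,\ \alpha .
\label{Phi}
\end{equation}
Indeed, the density has bounded variation, so van der Corput's lemma \cite{Stein} gives $|\Phi|\le K_1t^{-1/2}$ with a constant $K_1$. This implies (\ref{Phi}) for $t^2\ge2K_1^4$ if $c\le1/(2K_1^4)$. On the remaining bounded interval, the lower bound on the density gives
\[
|\Phi|\le1-\kappa\big(1-|\mathrm J_0(t)|\big)\le1-ct^2/4
\]
for small enough $c$, and this again implies (\ref{Phi}).

Now use $\prod_j(1+ct_j^2)\ge1+c\sum_jt_j^2$, and then convexity with the weights $|\omega_j|^2$:
\[
\lambda_k\le\sum_j|\omega_j|^2\,\E_g\big(1+2ck|(Qg)_j|^2\big)^{-1/4}.
\]
Since $Q_{jj}=\beta$, each $|(Qg)_j|^2$ is distributed as $\beta\mathcal E$, with $\mathcal E$ a unit exponential variable. Let $\Gamma$ be an independent gamma variable of shape $1/4$ and unit scale. We arrive at a bound that does not depend on $n$:
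\begin{equation}
\lambda_k\le\E(1+2ck\beta\mathcal E)^{-1/4}=\E\,e^{-k\tau},\quad \tau=2c\beta\,\mathcal E\,\Gamma .
\label{lambda}
\end{equation}

The right side of (\ref{lambda}) is the spectrum of an additive noise channel. Draw $\tau$ independently, reveal it to the receiver, and let the receiver observe
\[
y_\tau=e^{-\tau/2}w+\sqrt{1-e^{-\tau}}\,g .
\]
By Mehler's formula \cite{Janson}, the best estimate of $m$ in this channel has mean square $\sum_k\E e^{-k\tau}\|m_k\|^2$, where $m_k$ is the component of $m$ in $H_k$. By (\ref{lambda}) this is at least $\langle m,Mm\rangle$. Both observations depend on $F$ only through $w$. Taking $m=\E[a\cdot F|w]$ for every $a\in\mathbb R^d$, we get the matrix inequality
\begin{equation}
\Sigma(F|y)\ \ge\ \Sigma(F|\tau,y_\tau).
\label{dom}
\end{equation}
With (\ref{basic}), this yields $n\mathcal P(F)\le I(x;y_\tau|\tau)$.

The phase noise $\vartheta$ has not yet been used. Put $\tilde x=e^{-\tau/2}e^{i\chi}(x+\xi)$ and $\tilde g=e^{-i\vartheta}g$. Then
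\[
y_\tau=e^{i\vartheta}\big(\tilde x+\sqrt{1-e^{-\tau}}\,\tilde g\big),
\]
and $\tilde g$ is standard Gaussian and independent of $(\tilde x,\vartheta)$. So (\ref{upper}) applies at each fixed $\tau$, with SNR $1/(e^\tau-1)\le1/\tau$. Therefore
\[
\mathcal P(F)\le\tfrac12\E\ln(1+1/\tau)+K\le\tfrac12\ln(1/\beta)+K,
\]
because $\E\ln[1+1/(2c\mathcal E\Gamma)]$ is finite. This proves (\ref{main}).

The argument also covers formula (\ref{pinsker}) without the entropy correction, for a fixed number of observables. For $k\ge1$, (\ref{lambda}) and concavity in $\beta$ give $1-\lambda_k\ge\beta/K$. Hence $\Sigma(F|y)\ge(\beta/K)C_{FF}$, and for Gaussian input
\begin{equation}
\mathcal C_G(F,V)\le\frac d{2n}\ln\frac K\beta
\label{uncorrected}
\end{equation}
at every power.

\medskip
\textit{Pinsker's formula for arbitrary input} For a general input the Hermite decomposition is unavailable, and we use a posterior replica, as is common in Bayesian inference \cite{ZK}. Let $\beta>0$ and keep $S+N=1$. Let $(F',w',u')$ be a copy of $(F,w,u)$ that has the same $y$ and is conditionally independent of $(F,w,\theta,u)$ given $y$. Then
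\[
F\to w\to u\to u'\to w'\to F'
\]
is a Markov chain. We will show that $w'$ retains little information about $w$:
\begin{equation}
I(w;w')\le nA .
\label{replica}
\end{equation}

Write $\KL$ for relative entropy and put $q=u'-u$. This vector lies in the range of $Q$. Let $\gamma_2$ be the circular Gaussian law on that range with variance $2$ per mode. Since $\E|u|^2\le n$, we have $\KL(u\|\gamma)\le n\delta$. By the chain rule, $\KL(u\|\gamma)$ is the sum of two nonnegative terms: the relative entropy $\Delta_1$ of $y$ from the standard Gaussian law, and
\[
\Delta_2=-h(Qu|y)+b\ln\pi+\E|Qu|^2 .
\]
The triple $(y,Qu,Qu')$ has relative entropy $\Delta_1+2\Delta_2$ from the standard Gaussian law. Moreover $h(q|u)=h(Qu|y)$ and $\E|q|^2\le2\E|Qu|^2$. It follows that
\begin{align}
\KL(q\|\gamma_2)&\le2n\delta,\label{q1}\\
I(u;q)&\le-h(q|u)+b\ln2\pi+\tfrac12\E|q|^2\nonumber\\
&\le n\delta+b\ln2 .\label{q2}
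\end{align}

The intensities of the replica are
\[
J_j=|w_j'|^2=|u_j+q_j|^2=|w_j|^2+|q_j|^2+2|w_jq_j|\cos\varphi_j,
\]
where $\varphi_j=\theta_j+\arg w_j-\arg q_j$. Let $\Lambda$ be the mean relative entropy of the law of $\varphi$, given $(w,q)$, from the uniform law. Since $\theta$ is independent of $w$, and $q$ depends on $(w,\theta)$ only through $u$, (\ref{q2}) gives
\[
\Lambda=n\ln2\pi-h(\theta)+I(\theta;q|w)\le n(\delta+K).
\]
If $\varphi$ were uniform, the conditional density of $J$ would be $\prod_j(2\pi|w_jq_j\sin\varphi_j|)^{-1}$. The data processing inequality for relative entropy therefore gives
\begin{equation}
-h(J|w,q)\le\Lambda-\sum_j\E\ln\big(2\pi|w_jq_j\sin\varphi_j|\big).
\label{hJ}
\end{equation}

We bound the logarithms with the variational inequality $\E_\mu f\le\KL(\mu\|\nu)+\ln\E_\nu e^f$. The circular mean of $|\sin\varphi|^{-1/2}$ is less than $2$. The standard complex Gaussian mean of $|u_j|^{-1}$ is $\sqrt\pi$, and $|w_j|=|u_j|$. Hence
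\begin{align*}
-\sum_j\E\ln|\sin\varphi_j|&\le2\Lambda+2n\ln2,\\
-\sum_j\E\ln|w_j|&\le n\delta+\tfrac n2\ln\pi .
\end{align*}

For $q$ we use the geometric Brascamp--Lieb inequality \cite{BL}. It states that if orthogonal projectors $P_j$ on a Euclidean space satisfy $\beta\sum_jP_j=1$, then
\[
\E\prod_jf_j(P_jg)^\beta\le\prod_j\big[\E f_j(P_jg)\big]^\beta
\]
for centered isotropic Gaussian $g$ and all $f_j\ge0$. On the range of $Q$, the projectors onto the complex lines spanned by the columns of $Q$ satisfy this condition. Under $\gamma_2$ each $q_j$ has variance $2\beta$, so
\[
\E_{\gamma_2}\prod_j|q_j|^{-\beta}\le\Big(\frac\pi{2\beta}\Big)^{\beta n/2}.
\]
With (\ref{q1}), the variational inequality gives
\[
-\sum_j\E\ln|q_j|\le\frac{2n\delta}\beta+\frac n2\ln\frac\pi{2\beta}.
\]

Insert the three estimates into (\ref{hJ}). Since $\E\sum_jJ_j\le n$, we also have $h(J)\le n$. Thus
\begin{align*}
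I(w;J)&\le h(J)-h(J|w,q)\\
&\le n\big[\tfrac12\ln(1/\beta)+(4+2/\beta)\delta+K\big].
\end{align*}
The phases of $w'$ add at most
\[
I(w;w'|J)\le I(u';w'|J)\le n\ln2\pi-h(\theta)\le n\ln(1/\kappa).
\]
This proves (\ref{replica}).

The difference $F-F'$ has covariance $2\Sigma(F|y)$. Therefore
\[
nA\ge I(F;F')\ge h(F)-h(F-F')\ge n\mathcal P(F)-\tfrac d2\ln2,
\]
which is (\ref{gen1}).

Now let $F$ be Gaussian, normalized to zero mean and unit covariance. Put $R=\E\,FF'^{T}=1-\Sigma(F|y)$, a symmetric matrix with eigenvalues in $[0,1]$. Estimating $F$ by $RF'$ in (\ref{basic}) gives $I(F;F')\ge-\frac12\ln\det(1-R^2)$. Hence
\begin{align*}
n\mathcal P(F)&=-\tfrac12\ln\det(1-R^2)+\tfrac12\ln\det(1+R)\\
&\le nA+\tfrac12\mathrm{tr}\,R .
\end{align*}
For any $Z$, (\ref{basic}) and $-\ln(1-t)\ge t$ give
\begin{equation}
\E\big|\E[F|Z]\big|^2\le-\ln\det\Sigma(F|Z)\le2I(F;Z).
\label{trace}
\end{equation}
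The variables $F$ and $F'$ are independent given $w'$, so $\mathrm{tr}\,R=\E\big(\E[F|w']\cdot\E[F'|w']\big)$. By the Cauchy--Schwarz inequality, (\ref{trace}), (\ref{replica}) and (\ref{upper}),
\[
\mathrm{tr}\,R\le2\sqrt{I(F;w')\,I(F';w')}\le2n\sqrt{AA_0}.
\]
This proves (\ref{gen2}).

\medskip
\textit{Direct estimate of the Shannon information} We return to the original units. The rejected part of the field has energy at most $n(S+N)$ in $b$ modes, so
\begin{align*}
h(y)&\ge h(u)-h(Qu)\\
&\ge(n-b)\ln[\pi e(S+N)]-n\delta-b\ln(1/\beta).
\end{align*}
To bound $h(y|x)$, round each $\arg u_j$ to the nearest of $\lceil\sqrt s\,\rceil$ equally spaced angles. Call the result $\psi_j$ and put $\hat u_j=|x_j|e^{i\psi_j}$. Then $|u_j-\hat u_j|\le|\xi_j|+\pi|x_j|/\sqrt s$, which gives $\E|u-\hat u|^2\le22\,nN$. Therefore
\begin{align*}
h(y|x)&\le H(\psi)+h\big(\Pi(u-\hat u)\big)\\
&\le n\ln(2\sqrt s)+(n-b)\ln\frac{22\pi eN}{1-\beta}.
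\end{align*}
Subtract the two bounds. Since $-\beta\ln\beta-(1-\beta)\ln(1-\beta)\le\ln2$ and $\ln88<5$, we obtain (\ref{shannon}).

\medskip
\textit{Discussion and conclusions} For Gaussian input, the amplitude correlators of \cite{TDYT} are optimal among all correlators, up to a constant. Without a filter they give the true growth $\frac12\ln s$. For any fixed $0<\beta<\frac12$ the information still grows logarithmically, but the optimized Pinsker bound saturates, and the search proposed in \cite{TDYT} cannot succeed. The bound treats the rejected light as if it were additive noise of the same power.

A very weak filter already has this effect. Remove one mode from a block of $n=\lceil\ln s\rceil$ samples. By (\ref{shannon}) and (\ref{upper}), the Gaussian input remains within a constant of the capacity, which is $\frac12\ln s+O(1)$. The best Pinsker bound for this input is $\frac12\ln\ln s+O(1)$.

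A change of input helps only if it gives up much entropy. At fixed $0<\beta<\frac12$, every family of inputs with $\delta=o(\ln s)$ has $\mathcal I\ge(\frac12-\beta-o(1))\ln s$. Yet $\mathcal P(F)=o(\ln s)$ for all Gaussian $F$, and for all $F$ with $d=O(n)$. By (\ref{deficit}), this includes every input whose entropy per sample is within $o(\ln s)$ of the Gaussian value.

Some restriction on the input is necessary. Fix $n$ and $Q$, and choose $b$ positions whose values determine any vector in the range of $Q$. Send zeros there and Gaussian symbols of power $S$ elsewhere. Then $\delta=\beta\ln(1+s)$. At the empty positions $y=-Qu$ up to noise of power $N$, so the receiver recovers $u$ with mean square error $O(N)$. The amplitudes of the occupied samples now give $\mathcal P\ge\frac{1-\beta}2\ln s-O(1)$. For $\beta\le\frac12$, the term $6\delta/\beta$ in (\ref{gen1}) is thus sharp up to a numerical factor.

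The result (\ref{main}) does not follow from a bound on the largest correlation, such as (\ref{uncorrected}). To see this, take a single sample with Gaussian input, and replace the filter by an independent erasure of probability $\beta$. All squared correlations are then at most $1-\beta$. Divide the range of $|x|$ into $d=\lceil\sqrt s/\ln s\rceil$ equiprobable intervals. Construct $F$ by drawing a standard Gaussian vector in $\mathbb R^d$ and swapping its largest entry into the position that labels the interval of $|x|$. Then $F$ is standard Gaussian, and that entry has mean $(1+o(1))\sqrt{2\ln d}$. An unerased output identifies the interval with probability $1-O(d/\sqrt s)$. So (\ref{trace}) gives $\mathcal P(F)\ge(1-\beta-o(1))\frac12\ln s$, which is the true growth. With enough correlators, Pinsker's formula copes with randomly lost samples, but not with lost frequencies.

Our results concern independently propagating samples, and do not describe the spectral broadening of a continuous waveform \cite{Kramer}. The constants $K$ must diverge as the phase noise vanishes, because Pinsker's formula is exact for a linear Gaussian channel. We do not know whether, for non-Gaussian inputs and unrestricted $d$, the square root term in (\ref{gen2}) can be replaced by a multiple of $A$.

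\end{document}
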